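# Triangle-Walk for Planning in Non-Convex Spaces of Finite Surface Area

Claude

*Autonomous unpublished manuscript*

## Abstract

We study path planning in a bounded open set $\Sigma\subset\mathbb R^n$ of finite surface area $S$ and diameter at most $D$, accessed through the chord oracle of Hit-and-Run. Let $W>0$ be the least area of a surface that blocks all paths of clearance $\epsilon$ between the $\epsilon$-interiors of a convex start region and a goal region. We give a random walk on chords that finds a path with $O\big((S/W)^2\log^4(nD/\epsilon)\big)$ queries in expectation. The implied constant is absolute, and $\Sigma$ is subject to no convexity, curvature or embedding condition. The bound is optimal up to logarithmic factors in the worst case, when the dimension is allowed to grow logarithmically with $S/W$. We also give a planar space in which Hit-and-Run needs $\Omega(1/\epsilon)$ steps and the new walk needs $O(\log^4(1/\epsilon))$. In a second space, from most starting points in a fixed region, RRT needs $e^{\Omega(n)}$ samples and the new walk needs $\widetilde O(n^2)$ queries.

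## 1 Introduction

Rapidly-Exploring Random Trees (RRT) (LaValle, 1998) and probabilistic roadmaps (PRM) are the usual tools for finding a feasible path in a high-dimensional space. When they are slow, narrow passages usually get the blame. The standard analysis measures narrowness by the clearance $\epsilon$ of a single path, and it gives bounds of order $\epsilon^{-n}$ (Kavraki et al., 1998). Such a bound cannot tell a wall with one pinhole from a sieve, and it is exponential even in very simple spaces.

Abbasi-Yadkori, Bartlett, Gabillon and Malek (2016) proposed planning with the Hit-and-Run walk instead. They gave a mixing bound of order $n^6$ for spaces that have low curvature and are measure-preserving bilipschitz images of a ball. Their work leads to a general question: which property of a space makes it easy for a planner that sees only chords? We show that one ratio suffices, namely the surface area of the space divided by the area of its smallest cut.

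We first fix the problem. Let $\Sigma\subset\mathbb R^n$, $n\ge2$, be open with diameter at most $D$. A *chord* is a connected component of the intersection of $\Sigma$ with a line. Given a start and a goal region $G\subset\Sigma$, the *planning problem* asks for a polygonal path in $\Sigma$ from the start to $G$.

Our algorithm, **Triangle-Walk**, is a Markov chain whose states are chords. Fix $0<\epsilon\le D$, put $t_k=2^k\epsilon/8$, and let $J$ be the least integer with $t_J\ge D$. A step from the chord $c$ is as follows.

1. Choose an endpoint $p$ of $c$ uniformly, and let $\theta$ be the unit vector pointing from $p$ into $c$. Choose a scale $t$ uniformly from $t_0,\dots,t_{J-1}$.
2. Draw independently: $b$, equal to $t$ times the length of a standard Gaussian vector in $\mathbb R^3$; $U$, uniform in $[0,1]$; standard normals $\xi,\xi'$; and a uniform unit vector $\psi\perp\theta$. Form the triangle
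$$x_0=p-Ub\theta,\qquad x_1=x_0+b\theta,\qquad x_2=\frac{x_0+x_1}2+\frac{\sqrt3}2\,t\,(\xi\theta+\xi'\psi).\tag{1}$$
3. Leave $p$ along the route $p\to x_1\to x_2\to x_0\to p$, and stop on first reaching a point outside $\Sigma$. The next state is the chord on which this journey ended.

A step needs at most three new chords, one for each turn. Each turn is made inside $\Sigma$, so any two chords that the walk visits are joined by a known polygonal path in $\Sigma$.

We make two main contributions. The first is an upper bound on the number of queries made by Triangle-Walk. It is quadratic in the ratio of surface area to minimum cut, and otherwise only polylogarithmic in the dimension and the clearance. The second is a worst-case lower bound for all planners that matches it up to logarithmic factors.

Earlier guarantees are of different kinds. The expansive spaces of Hsu et al. (1999) are defined by the volumes of visibility regions. In the plane, Lumelsky and Stepanov (1987) bound the travel of a tactile robot by the perimeters of the obstacles. The higher-dimensional bounds of Brown Kramer and Sabalka (2009) grow like $\epsilon^{-(n-1)}$.

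For sampling from a warm start, polynomial bounds are known for star-shaped bodies with a large kernel (Chandrasekaran et al., 2010), for smooth incompressible images of convex bodies (Abbasi-Yadkori, 2016), and under isoperimetry and volume growth (Vempala and Wibisono, 2026). These samplers test only the points where they land, so they may jump over obstacles and do not produce paths. The recent Hit-and-Run bound of Kook and Vempala (2026) is for convex bodies. The closest relative of our chain is the stochastic billiard, whose chords have the same stationary measure. Dieker and Vempala (2015) analyzed it in convex bodies of bounded curvature.

The difficulty in a general space is that a large cut does not provide lines of sight. A louver lets air through and stops light. We handle this in two steps.

- Suppose the chords are colored with two colors. The gap between two rays can be filled with $2J$ triangles of geometrically growing sizes. If the rays start on chords of different colors, one of these triangles contains a step of the walk that changes color. This holds whatever obstacles lie between the rays.
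- The points at which such triangles are common can be enclosed by a surface of small area. This uses the classical smoothing property of the X-ray transform (see Natterer, 1986), in the spirit of Mattila's (1990) lower bounds on average projections.

The passage from cuts to hitting times is the electrical-network argument for graphs (Chandra et al., 1989).

### 1.1 Notation

We write $\mathrm{vol}$ for Lebesgue measure and $\mathrm{area}$ for $(n-1)$-dimensional Hausdorff measure. The volume of the unit ball of $\mathbb R^d$ is $\pi_d$, and $|\mathbb S^d|$ is the measure of the unit $d$-sphere. Balls $B(u,r)$ are open, and $K^\epsilon=\{u:B(u,\epsilon)\subset K\}$. The letter $C$ denotes absolute constants that may change from line to line. We put
$$\mathcal L=\log\frac{nD}\epsilon,\qquad \delta=\frac\epsilon{32n},\qquad \sigma=\frac\delta{20\sqrt n}.$$
For a bounded function $F$ on $\mathbb R^n$, let $F_s(u)=\mathbb E F(u+sY)$, where $Y$ is a standard Gaussian vector. By Markov's inequality,
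$$\mathbb P(\sigma|Y|>\delta/2)\le 1/100.\tag{2}$$

An oriented line is $\ell=z+\mathbb R\theta$ with $z\perp\theta$. The measure $d\ell$ is the uniform probability measure in $\theta$ times Lebesgue measure in $z$. For a function $\rho$ of lines, let $\bar\rho(u)=\mathbb E_\theta\,\rho(u+\mathbb R\theta)$. The measure of a family $\mathcal C$ of chords is
$$\lambda(\mathcal C)=\int\#\{c\in\mathcal C:c\subset\ell\}\,d\ell,$$
and $\Lambda$ is the measure of all chords. The family of chords that meet a set $K$ is $\mathcal C_K$. Functions of lines and chords are taken to be Borel.

## 2 Planning in Non-Convex Spaces

We need two assumptions. The first is the access model of Abbasi-Yadkori et al. (2016).

**Assumption 1 (Oracle Access).** A query is a point $u$ and a line through it. The answer says whether $u\in\Sigma$ and, if so, gives the chord of that line containing $u$. The planner knows $D$, $\epsilon$, the start and the goal.

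**Assumption 2 (Finite Surface Area).** The quantity $S=2\Lambda/\mathbb E|\theta_1|$ is finite.

By the Cauchy–Crofton formula, $S=\mathrm{area}(\partial\Sigma)$ when $\Sigma$ has Lipschitz boundary. A wall with free space on both sides is counted twice. Since $\mathbb E|\theta_1|\le n^{-1/2}$,
$$\sqrt n\,\Lambda\le S/2.\tag{3}$$

**Definition.** The *minimum cut* $W_\epsilon(K_1,K_2)$ is the infimum of $\mathrm{area}(Z)$ over the closed sets $Z$ that meet every path in $\Sigma^\epsilon$ from $K_1$ to $K_2$.

This is a continuous cut in the sense of Strang (1983), restricted to paths of clearance $\epsilon$. Parallel passages add their cross-sections.

Let the start lie in a known convex open set $A\subset\Sigma$, for example a ball around it. A *trial* draws a line from $d\ell$ conditioned on meeting $A$, and runs Triangle-Walk from the chord of this line that meets $A$. The trial succeeds as soon as the current chord meets $G$. It is abandoned if the walk first returns to a chord that meets $A$ and misses $G$. The planner repeats independent trials until one succeeds. Our main result is the following.

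**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $A,G\subset\Sigma$ be disjoint open sets with $A$ convex, and suppose that $W=W_\epsilon(A^\epsilon,G^\epsilon)>0$. Then the planner finds a path in $\Sigma$ from any prescribed point of $A$ to $G$, and its expected number of queries is at most*
$$C\,(S/W)^2\,\mathcal L^4 .$$

In high dimension a small start region has an exponentially small boundary, and that boundary is itself a cut. The next theorem avoids this loss by treating all starting points together. The *walk from $a\in\Sigma^\epsilon$* begins on the chord through $a+\sigma Y$ in a uniform direction and is never restarted. It is declared to fail if $\sigma|Y|\ge\epsilon$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $G\subset\Sigma$ be open, and let $T\ge2$. Let $\mathcal B$ be the set of points of $\Sigma^\epsilon$ from which the walk reaches $\mathcal C_G$ within $T$ steps with probability less than $1/3$. There is a bounded open set $E$ that meets every path in $\Sigma^\epsilon$ from $\mathcal B$ to $G^\epsilon$, and*
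$$\mathrm{area}(\partial E)\le C\mathcal L^2S/\sqrt T .$$
*If $G$ is the intersection of $\Sigma$ with a convex open set, then also $W_\epsilon(\mathcal B,G^\epsilon)\le C\mathcal L^2S/\sqrt T$.*

For the spaces of Abbasi-Yadkori et al. (2016), this gives a planning bound that is nearly linear in $n$ and needs no curvature condition.

**Corollary 5.** *Let $\Sigma=g(\Omega)$, where $\Omega$ is a ball of radius $r$, $g$ is a measure-preserving $L_\Sigma$-Lipschitz bijection, and $g^{-1}$ is $L_\Omega$-Lipschitz. Let $0<\gamma\le1/2$ and $\epsilon\le\gamma r/(4nL_\Omega)$, and let $G\subset\Sigma$ be open with $\mathrm{vol}(G^\epsilon)\ge\gamma\,\mathrm{vol}(\Sigma)$. From all starting points except a fraction $\gamma$ of $\Sigma$, the walk finds a path to $G$ with probability at least $1/3$ within*
$$Cn\,(L_\Sigma L_\Omega/\gamma)^2\mathcal L^4$$
*steps.*

The exponent in Theorem 3 cannot be lowered. In the next statement, each segment of the returned path is charged as one query. This changes the cost of our planner by at most a constant factor.

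**Theorem 6.** *For every large even $k$ there are a dimension $n=O(\log k)$, regions $A$ and $G$ as in Theorem 3, parameters with $D/\epsilon\le k^2$, and a random space $\Sigma\subset\mathbb R^n$ that always satisfies $S/W\le Ck\log k$, with the following property. Every randomized planner that makes at most $k^2/(1200\log k)$ queries finds a path from $A$ to $G$ with probability $o(1)$ as $k\to\infty$.*

Theorems 3 and 4 are proved in Section 3. Corollary 5 and Theorem 6 are proved in Appendix A.

## 3 Analysis

Section 3.1 shows that the walk is reversible. Section 3.2 compares the views from nearby points, and Section 3.3 turns this comparison into an isoperimetric inequality. Section 3.4 derives the two upper bounds.

### 3.1 A Reversible Markov Chain

Let $P_t$ be the kernel of a step at scale $t$. The kernel of the walk is $P=J^{-1}\sum_{k<J}P_{t_k}$.

We define a measure $\nu_t$ on ordered triangles. Take $x_i=y+tOz_i$ for $i=0,1,2$. Here $y$ is distributed by Lebesgue measure, $O$ is a uniformly random linear isometry from $\mathbb R^2$ into $\mathbb R^n$, and the $z_i$ are independent $N(0,I_2/2)$. Divide the resulting measure by $t\sqrt{\pi/2}$. By construction, $\nu_t$ is invariant under all permutations of the vertices.

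The vectors $z_1-z_0$ and $z_2-(z_0+z_1)/2$ are independent, with covariances $I_2$ and $\frac34I_2$. Hence $\nu_t=\int\nu_t^\ell\,d\ell$, where $\nu_t^\ell$ is described as follows. The points $x_0,x_1$ lie in this order on $\ell$, and their two positions have joint density
$$\sqrt{2/\pi}\;b\,t^{-3}e^{-b^2/2t^2},\qquad b=|x_1-x_0|.\tag{4}$$
Given these points, $x_2$ is drawn as in (1).

Fix $p\in\ell$, and restrict $\nu_t^\ell$ to the triangles with $p\in[x_0,x_1]$. Then $b$ has density $\sqrt{2/\pi}\,b^2t^{-3}e^{-b^2/2t^2}$, and $p$ is uniformly placed on $[x_0,x_1]$. This restriction is therefore a probability measure, and it is exactly the law of the triangle in (1).

Call a triangle *generic* if the lines of its sides carry finitely many chords, and no vertex is an endpoint of one of these chords. By Assumption 2, (4) and symmetry, almost every triangle is generic. Its *arcs* are the components of the intersection of $\Sigma$ with the closed curve $x_0x_1x_2x_0$. A curve that lies entirely in $\Sigma$ is deemed to have no arcs. Each arc begins on a chord $c^-$ and ends on a chord $c^+$.

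**Lemma 7.** *For every function $\Psi\ge0$ of two chords,*
$$\int\sum_{\rm arcs}\Psi(c^-,c^+)\,d\nu_t=3\iint\Psi(c,c')\,\lambda(dc)P_t(c,dc').$$
*In particular, $P$ is reversible with respect to $\lambda$.*

*Proof.* By cyclic symmetry, the left side is three times the contribution of the arcs that begin on $[x_0,x_1]$. These arcs correspond to the chords of $\ell$ whose rear endpoint $p$ lies on $[x_0,x_1]$. For each such chord, the restriction of $\nu_t^\ell$ described above makes $c^+$ the outcome of a step from $p$. Sum over the chords of $\ell$ and integrate over $\ell$. The two orientations of a line account for the two choices of endpoint, and the identity follows.

Reversing the order of the vertices preserves $\nu_t$ and exchanges $c^-$ with $c^+$. This gives reversibility. ∎

A *coloring* is a function $f$ from chords to $\{0,1\}$. Its flow is
$$Q(f)=\iint|f(c)-f(c')|\,\lambda(dc)P(c,dc').$$
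For a function $h$ from chords to $[0,1]$, reversibility gives
$$\mathcal E(h):=\frac12\iint(h(c)-h(c'))^2\lambda(dc)P(c,dc')=\int(1-h)(Ph-h)\,d\lambda.\tag{5}$$

**Lemma 8.** *For every such $h$ there is $\tau\in(0.9,1)$ with $Q(\mathbf 1\{h>\tau\})\le15\sqrt{\Lambda\mathcal E(h)}$.*

*Proof.* The integral of $Q(\mathbf 1\{h>\tau\})$ over $\tau\in(0,1)$ equals $\iint|h(c)-h(c')|\,\lambda(dc)P(c,dc')$. By Cauchy–Schwarz this is at most $\sqrt{2\Lambda\mathcal E(h)}$. ∎

### 3.2 Overlapping Views

Fix a coloring $f$. Let $f(u,\theta)$ be the color of the chord through $u$ in direction $\theta$, and set $f(u,\theta)=0$ for $u\notin\Sigma$. Let $F(u)=\mathbb E_\theta f(u,\theta)$.

For points $x\ne y$ on a line with direction $e$, put $\omega(x,y)=f(y,e)-f(x,e)$. This is additive along a line. The *circulation* of a triangle is
$$\Gamma(x_0,x_1,x_2)=\omega(x_0,x_1)+\omega(x_1,x_2)+\omega(x_2,x_0).$$
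Along a side of a generic triangle, $f(\cdot,e)$ jumps by $f(c^-)$ where an arc begins and by $-f(c^+)$ where an arc ends. It is constant elsewhere. Hence
$$\Gamma=\sum_{\rm arcs}\big(f(c^-)-f(c^+)\big).$$
Define $\rho(\ell)=\min\{1,\sum_{k<J}\nu^\ell_{t_k}(\Gamma\ne0)\}$. Lemma 7 gives
$$\int\rho\,d\ell\le3J\,Q(f).\tag{6}$$

The following is the main technical lemma. It makes no assumption on $\Sigma$ outside a small ball.

**Lemma 9.** *There is an absolute constant $C_1\ge1$ such that, whenever $B(u,\epsilon/2)\subset\Sigma$ and $|u-u'|\le\delta$,*
$$F(u)(1-F(u'))+F(u')(1-F(u))\le C_1\big(\bar\rho(u)+\bar\rho(u')\big).$$

*Proof.* Let $(\theta,\psi)$ be a uniformly random orthonormal pair, and let $\alpha$ be independent and uniform in $[\pi/6,5\pi/6]$. Put $\varphi=\theta\cos\alpha+\psi\sin\alpha$. The pair $(\theta,\varphi)$ is exchangeable, and each of its members is uniform on the sphere. For $0\le k\le J$, take $s_k,s_k'$ independent and uniform in $[t_k,\frac32t_k]$, and put
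$$a_k=u+s_k\theta,\qquad b_k=u'+s_k'\varphi .$$

**Step 1: a ladder of triangles.** Let $\Delta_k=(a_k,a_{k+1},b_k)$ and $\Delta_k'=(b_k,b_{k+1},a_{k+1})$. The term $\omega(a_{k+1},b_k)$ occurs in both circulations, so
$$\Gamma(\Delta_k)-\Gamma(\Delta'_k)=\omega(a_k,a_{k+1})-\omega(b_k,b_{k+1})+\omega(b_k,a_k)-\omega(b_{k+1},a_{k+1}).$$
The sum over $k<J$ is $\omega(a_0,a_J)-\omega(b_0,b_J)+\omega(b_0,a_0)-\omega(b_J,a_J)$.

The points $u,u',a_0,b_0$ lie in $B(u,\epsilon/2)$, while $a_J$ and $b_J$ lie outside $\Sigma$. Thus the last two terms vanish, $\omega(a_0,a_J)=-f(u,\theta)$, and $\omega(b_0,b_J)=-f(u',\varphi)$. We obtain
$$f(u',\varphi)-f(u,\theta)=\sum_{k<J}\big(\Gamma(\Delta_k)-\Gamma(\Delta_k')\big).\tag{7}$$

**Step 2: the walk uses these triangles.** Condition on $\theta$, and let $\ell=u+\mathbb R\theta$ and $t=t_k$. We claim that the law of $\Delta_k$ is at most $C\nu_t^\ell$.

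The positions of $a_k$ and $a_{k+1}$ have joint density $2/t^2$, and their distance lies in $[t/2,2t]$. On this range the density (4) is at least $1/(Ct^2)$.

The third vertex is independent of the first two. It has the form $w=u'+X\theta+H\psi$ with $t/2\le H\le3t$ and $|w-u'|\le3t$, and $(X,H)$ has planar density at most $t^{-2}$. Its density in $\mathbb R^n$ is therefore at most
$$\frac1{t^2\,|\mathbb S^{n-2}|\,H^{n-2}} .$$
Every possible value of $w$ lies within $7t$ of the midpoint of $[a_k,a_{k+1}]$. So the density of $x_2$ in (1) at the point $w$ is at least
$$\frac1{Ct^2\,|\mathbb S^{n-2}|\,\mathrm{dist}(w,\ell)^{n-2}} .$$
Since $\delta=t_0/(4n)$, we have $\mathrm{dist}(w,\ell)\le H+\delta\le(1+\frac1{2n})H$. The ratio of the two densities is thus bounded by an absolute constant, which proves the claim.

Given $\theta$, the probability that some $\Gamma(\Delta_k)$ is nonzero is now at most $C\rho(u+\mathbb R\theta)$. The same estimates hold for $\Delta'_k$ given $\varphi$, with $u$ and $u'$ exchanged. By (7),
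$$\mathbb P\big(f(u,\theta)\ne f(u',\varphi)\big)\le C\big(\bar\rho(u)+\bar\rho(u')\big).\tag{8}$$

**Step 3: independent directions.** Write $e(\beta)=\theta\cos\beta+\psi\sin\beta$. A pair of independent uniform directions can be represented as $(e(0),e(\vartheta))$, where $\vartheta\in[0,\pi]$ is independent of $(\theta,\psi)$. Let $\beta=(\vartheta+\pi)/3+U'$, with $U'$ independent and uniform in $[-\pi/12,\pi/12]$.

The consecutive angles in the sequence $e(0),e(\beta),e(2\beta),e(\vartheta)$ are $\beta$, $\beta$ and $2\beta-\vartheta$. Each lies in $[\pi/6,5\pi/6]$ and has density at most $6/\pi$. Each consecutive pair has an orthogonally invariant law, which is therefore at most four times the law of $(\theta,\varphi)$. Apply (8) to the three consecutive pairs in
$$f(u,e(0)),\quad f(u',e(\beta)),\quad f(u,e(2\beta)),\quad f(u',e(\vartheta)).$$
This bounds the probability that the first and last values differ. That probability is the left side of the lemma. ∎

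### 3.3 An Isoperimetric Inequality

We next show that the points covered heavily by a small family of lines fit inside a small surface.

**Lemma 10.** *Let $\rho$ be any function from lines to $[0,1]$ with $m=\int\rho\,d\ell<\infty$, and let $0<\eta\le1$. There is a bounded open set $E\supset\{u\in\Sigma:\bar\rho_\sigma(u)\ge\eta\}$ with*
$$\mathrm{area}(\partial E)\le C\eta^{-2}\sqrt n\,\mathcal L\,m .$$

*Proof.* The projection of $sY$ onto $\theta^\perp$ has density at most $(2\pi s^2)^{-(n-1)/2}$. Hence $\bar\rho_s\le(2\pi s^2)^{-(n-1)/2}m$ everywhere.

Suppose this bound exceeds $\eta/4$ at $s=D$. Then take for $E$ a ball of radius $D$ that contains $\Sigma$. Its boundary has area $|\mathbb S^{n-1}|D^{n-1}\le3(2\pi D^2)^{(n-1)/2}\le12m/\eta$. We may therefore assume that $\bar\rho_s\le\eta/4$ for all $s\ge D$.

For a Schwartz function $\phi$, let $X\phi(\ell)$ be its integral over $\ell$. With the unitary normalization, the Fourier transform of $z\mapsto X\phi(z+\mathbb R\theta)$ on $\theta^\perp$ is the restriction of $\sqrt{2\pi}\,\hat\phi$. Plancherel's theorem and polar coordinates give
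$$\int|X\phi|^2d\ell=2\pi\frac{|\mathbb S^{n-2}|}{|\mathbb S^{n-1}|}\int\frac{|\hat\phi(\xi)|^2}{|\xi|}d\xi\le3\sqrt n\int\frac{|\hat\phi(\xi)|^2}{|\xi|}d\xi .$$
Also $\int\bar\rho\,\phi\,du=\int\rho\,X\phi\,d\ell$ and $\int\rho^2d\ell\le m$. By Cauchy–Schwarz and duality, the Fourier transform of the bounded function $\bar\rho$ is a function $R$ with
$$\int|R(\xi)|^2|\xi|\,d\xi\le3\sqrt n\,m.\tag{9}$$

Let $K=\lceil\log_2(D/\sigma)\rceil\le C\mathcal L$. For $0\le j<K$ put $s_j=2^j\sigma$ and $d_j=\bar\rho_{s_j}-\bar\rho_{2s_j}$. By (9), $\hat d_j$ is integrable against every polynomial. So $d_j$ is smooth and tends to zero at infinity. Moreover,
$$\frac{\|d_j\|_2^2}{s_j}+s_j\|\nabla d_j\|_2^2=\int|R(\xi)|^2|\xi|\,\mu(s_j|\xi|)\,d\xi,\qquad \mu(r)=\Big(r+\frac1r\Big)\big(e^{-r^2/2}-e^{-2r^2}\big)^2 .$$
The sum $\sum_{j\in\mathbb Z}\mu(2^jr)$ is bounded uniformly in $r>0$. It follows that
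$$\sum_j\|d_j\|_2\|\nabla d_j\|_2\le C\sqrt n\,m.\tag{10}$$

Now define
$$w=\sum_{j<K}\Big(d_j-\frac\eta{4K}\Big)_+ .$$
This function is Lipschitz and has compact support. We have $\bar\rho_\sigma=\sum_jd_j+\bar\rho_{2^K\sigma}\le w+\eta/2$, so $w\ge\eta/2$ wherever $\bar\rho_\sigma\ge\eta$. By (10),
$$\int|\nabla w|\le\sum_j\int_{\{d_j>\eta/4K\}}|\nabla d_j|\le\frac{4K}\eta\sum_j\|d_j\|_2\|\nabla d_j\|_2\le\frac{CK\sqrt n\,m}\eta .$$
The coarea formula gives $\tau\in(0,\eta/2)$ with $\mathrm{area}\{w=\tau\}\le(2/\eta)\int|\nabla w|$. Take $E=\{w>\tau\}$. ∎

Lemmas 9 and 10 together bound a surface area by the flow of the walk.

**Lemma 11.** *For every coloring $f$ there is a bounded open set $E\supset\{u\in\Sigma^\epsilon:F_\sigma(u)=1/2\}$ with*
$$\mathrm{area}(\partial E)\le C\sqrt n\,\mathcal L^2Q(f).$$

*Proof.* Let $u\in\Sigma^\epsilon$, and let $Y,Y'$ be independent standard Gaussian vectors. By (2), Lemma 9 applies to the points $u+\sigma Y$ and $u+\sigma Y'$ except with probability $2/100$. The left side of that lemma never exceeds one. Taking expectations,
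$$F_\sigma(u)(1-F_\sigma(u))\le C_1\bar\rho_\sigma(u)+1/100 .$$
Hence $F_\sigma(u)=1/2$ implies $\bar\rho_\sigma(u)\ge1/(5C_1)$. Apply Lemma 10, together with (6) and $J\le C\mathcal L$. ∎

### 3.4 Putting Everything Together

One more observation converts the set $E$ into a cut.

**Lemma 12.** *Let $E$ be bounded and open, and let $K$ be closed and convex. There is a closed set $Z$ with $\mathrm{area}(Z)\le2\,\mathrm{area}(\partial E)$ such that every path that meets $E$ and has exactly one end in $K$ also meets $Z$.*

*Proof.* Take $Z=\partial E\cup(\partial K\cap\overline E)$. A path that meets $E$ and avoids $\partial E$ stays in $E$, so it crosses $\partial K$ there.

From each point of $\partial K\cap\overline E$, an outer normal ray of $K$ meets $\partial E$. Thus $\partial K\cap\overline E$ lies in the image of $\partial E$ under the nearest-point projection onto $K$. This projection is $1$-Lipschitz. ∎

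*Proof of Theorem 3.* Let $h(c)$ be the probability that the walk started at $c$ visits $\mathcal C_G$ no later than its first visit to $\mathcal C_A$. Then $h=1$ on $\mathcal C_G$, $h=0$ on $\mathcal C_A\setminus\mathcal C_G$, and $h=Ph$ elsewhere. By (5),
$$\mathcal E(h)=\int_{\mathcal C_A\setminus\mathcal C_G}Ph\,d\lambda .$$
Put $\beta=\lambda(\mathcal C_A\cap\mathcal C_G)$. Since $A$ is convex, a trial starts from the normalized restriction of $\lambda$ to $\mathcal C_A$. It therefore succeeds with probability $(\beta+\mathcal E(h))/\lambda(\mathcal C_A)$.

By Kac's lemma, the mean return time to $\mathcal C_A$ from this distribution is at most $\Lambda/\lambda(\mathcal C_A)$. A trial uses one initial query and at most three per step. By Wald's identity,
$$\mathbb E[\text{number of queries}]\le\frac{4\Lambda}{\beta+\mathcal E(h)}.\tag{11}$$

We now bound the denominator from below. Let $f$ be the coloring that Lemma 8 gives for $h$, and let $E_1$ be the set that Lemma 11 gives for $f$. Let $\rho'$ be the indicator of the lines that carry a chord of $\mathcal C_A\cap\mathcal C_G$, so that $\int\rho'd\ell\le\beta$. Let $E_2$ be the set that Lemma 10 gives for $\rho'$ and $\eta=1/4$.

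We have $F=1$ on $G$ and $F\le\bar\rho'$ on $A$. By (2), $F_\sigma\ge0.99$ on $G^\epsilon$ and $F_\sigma\le0.26$ on $A^\epsilon\setminus E_2$. The function $F_\sigma$ is continuous, so every path in $\Sigma^\epsilon$ from $A^\epsilon$ to $G^\epsilon$ meets $E_1\cup E_2$. Apply Lemma 12 with $K=A^\epsilon$. Using $\beta\le\Lambda$, we get
$$W\le C\sqrt n\,\mathcal L^2\Big(\sqrt{\Lambda\mathcal E(h)}+\beta\Big)\le C\sqrt n\,\mathcal L^2\sqrt{\Lambda(\beta+\mathcal E(h))}.$$
So the right side of (11) is at most $Cn\Lambda^2\mathcal L^4/W^2$. Inequality (3) completes the proof. ∎

*Proof of Theorem 4.* Let $\zeta$ be the hitting time of $\mathcal C_G$, and put $h(c)=\mathbb E_c(1-1/T)^\zeta$. Then $h=1$ on $\mathcal C_G$ and $h=(1-1/T)Ph$ elsewhere. By (5), $\mathcal E(h)\le\Lambda/T$. Let $f$ and $E$ be given by Lemmas 8 and 11. By (3), $\mathrm{area}(\partial E)\le C\mathcal L^2S/\sqrt T$.

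If $f(c)=1$, then $0.9<h(c)\le1-(1-e^{-1})\mathbb P_c(\zeta>T)$, and so $\mathbb P_c(\zeta\le T)\ge0.8$. Thus the walk from a point $a\in\Sigma^\epsilon$ with $F_\sigma(a)\ge1/2$ succeeds with probability at least $0.49\cdot0.8>1/3$.

It follows that $F_\sigma<1/2$ on $\mathcal B$, while $F_\sigma\ge0.99$ on $G^\epsilon$. These two sets are therefore disjoint, and every path in $\Sigma^\epsilon$ between them meets $E$. If $G=\Sigma\cap K$ with $K$ convex, then $G^\epsilon=\Sigma^\epsilon\cap K^\epsilon$. Lemma 12 applied to $K^\epsilon$ gives the last assertion. ∎

## 4 Comparison with Other Planners

We show by two examples that the guarantees above do not carry over to Hit-and-Run or to RRT.

### 4.1 A Louver

Let $0<w\le1/8$. Obtain $\Sigma$ from the square $(-1,1)^2$ by removing the slats
$$\{x:|x_1|\le w,\ x_2=|x_1|+jw/2\},\qquad j\in\mathbb Z .$$
Let $A$ and $G$ be the parts of $\Sigma$ with $x_1<-1/2$ and $x_1>1/2$, and let $\epsilon=w/16$.

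**Proposition 13.** *The planner of Theorem 3 uses $O(\log^4(1/w))$ queries in expectation. Hit-and-Run, started uniformly in $A$, reaches $G$ within $T$ steps with probability at most $4wT$.*

*Proof.* The slats inside the square have total length $O(1)$, so $S=O(1)$. The function $\phi(x)=x_2-\min(|x_1|,w)$ is $\sqrt2$-Lipschitz. Consider the values $y\in(-1/2,1/2)$ at distance at least $w/8$ from $(w/2)\mathbb Z$. They have total measure at least $1/4$. For each of them, the curve $\{\phi=y,\ |x_1|\le3/4\}$ joins $A^\epsilon$ to $G^\epsilon$ in $\Sigma^\epsilon$. So $\phi$ maps every cut onto a set of measure at least $1/4$, and $W\ge1/(4\sqrt2)$. Theorem 3 gives the first claim.

On a segment that crosses the strip $|x_1|\le w$, the value of $\phi$ at $x_1=0$ exceeds the mean of its values at $x_1=\pm w$ by $w$. Such a segment meets a slat. Hit-and-Run must therefore land in the strip before it reaches $G$. Its initial density is at most one, and it preserves Lebesgue measure on $\Sigma$. Each iterate is thus in the strip with probability at most $4w$. ∎

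### 4.2 A Hollow Cylinder

Let $\Sigma=\{y\in\mathbb R^{n-1}:0.9<|y|<1\}\times(0,1)$, and call the last coordinate the height. Let $G$ be the part above height $3/4$, and let $\epsilon=n^{-2}$. The start lies below height $1/4$.

RRT and PRM, with any step size and any choice of neighbors, return paths that lie in the convex hull of the start and their samples. As in Elekes (1986), this hull is too small.

**Proposition 14.** *Let $n$ be large. From $99\%$ of the starting points below height $1/4$, Triangle-Walk reaches $G$ within $O(n^2\log^4n)$ steps with probability at least $1/3$. For every start below that height, with probability $1-o(1)$, the convex hull of the start and $\lfloor e^{n/500}\rfloor$ independent uniform samples from $\Sigma$ contains no path in $\Sigma$ from the start to $G$.*

*Proof.* Here $S\le Cn\,\mathrm{vol}(\Sigma)$, and $\Sigma^\epsilon$ omits a fraction $O(1/n)$ of $\Sigma$. Every point of $\mathcal B$ is joined to $G^\epsilon$ by a vertical segment in $\Sigma^\epsilon$. So the projection of $\mathcal B$ to $\mathbb R^{n-1}$ has outer measure at most $W_\epsilon(\mathcal B,G^\epsilon)$. Theorem 4 with $T=Cn^2\mathcal L^4$ gives the first claim.

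Let $y_0,y_1,\dots$ be the projections of the start and the samples. For $i\ne j$ we have $\mathbb P(|\langle y_i,y_j\rangle|>0.1)\le2e^{-(n-1)/200}$. With probability $1-o(1)$, none of these events occurs. A convex combination with weights $w_i$ then has projection $y$ with $|y|^2\le\max_iw_i+0.1$.

So the part of the hull inside $\Sigma$ is covered by the compact sets $K_i$ of combinations with $w_i\ge0.71$. These sets are disjoint, because $\langle y,y_i\rangle>0.5$ on $K_i$ and $\langle y,y_i\rangle<0.4$ on every other $K_j$. A path from the start therefore stays in $K_0$, where all heights are below $3/4$. ∎

## 5 Conclusions and Future Work

With a chord oracle and a convex start region, planning in a bounded open set costs at most $(S/W)^2$ queries up to logarithmic factors. No planner does better in the worst case over dimensions. The clearance enters only through a logarithm and through the choice of which passages count towards the cut.

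Our results are about planning. They give no mixing bound for uniform sampling, and Corollary 5 covers most starting points rather than all. The constants are not optimized, and we have not tested the walk experimentally. The lower bound uses growing dimension, so the best exponent of $S/W$ in the plane remains open. We also do not know whether the factor $\mathcal L^4$ can be removed.

## A Proofs

We use the relative isoperimetric inequality for a ball $B$ of radius $r$ (Bokowski and Sperner, 1979). With $\kappa=2\pi_{n-1}/(\pi_nr)\ge\sqrt n/(2r)$, every integrable, locally Lipschitz function $\phi$ on $B$ satisfies
$$\int_B|\nabla\phi|\ge\kappa\inf_{z\in\mathbb R}\int_B|\phi-z|.\tag{12}$$
On any bounded open set $B$, approximating indicators by smooth functions shows that (12) implies
$$\mathrm{area}(\partial U\cap B)\ge\kappa\min\{\mathrm{vol}(U),\mathrm{vol}(B\setminus U)\}\quad\text{for open }U\subset B.\tag{13}$$

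*Proof of Corollary 5.* Let $V=\mathrm{vol}(\Sigma)$. The map $g$ extends to a bilipschitz map of the closures that takes $\partial\Omega$ onto $\partial\Sigma$.

We first bound $S$. For $s>0$ put $\phi^{(s)}(u)=\min\{1,\mathrm{dist}(g^{-1}(u),\partial\Omega)/s\}$. Its gradient has norm at most $L_\Omega/s$ and vanishes outside a set of volume $snV/r$. The function tends to zero at both ends of every chord, and it tends to one pointwise as $s\to0$. Its variation along any fixed chord is thus eventually at least two. Integrating over lines and using Fatou's lemma gives $2\Lambda\le\mathbb E|\theta_1|\,L_\Omega nV/r$. Hence $S\le L_\Omega nV/r$.

Let $\Sigma'$ be the image of the concentric ball of radius $(1-\gamma/4n)r$. Then $\Sigma'\subset\Sigma^\epsilon$ and $\mathrm{vol}(\Sigma')\ge(1-\gamma/4)V$. Applying (12) to $\phi\circ g$ shows that $\Sigma'$ satisfies (12), and hence (13), with $\kappa=\sqrt n/(2rL_\Sigma)$.

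For the stated number of steps, Theorem 4 gives $\mathrm{area}(\partial E)\le\kappa\gamma V/8$. The Euclidean isoperimetric inequality reads $\mathrm{area}(\partial E)\ge(nV/r)(\mathrm{vol}(E)/V)^{1-1/n}$. Since $L_\Sigma\ge1$, we have $\kappa\le n/r$, and so $\mathrm{vol}(E)\le\gamma V/8$.

Let $U$ be the union of the components of $\Sigma'\setminus\overline E$ that meet $\mathcal B$. It is disjoint from $G^\epsilon$, so $\mathrm{vol}(\Sigma'\setminus U)\ge3\gamma V/4$. Also $\partial U\cap\Sigma'\subset\partial E$. By (13), $\mathrm{vol}(U)\le\gamma V/8$. All the exceptional starting points lie in $U\cup\overline E\cup(\Sigma\setminus\Sigma')$, which has volume at most $\gamma V/2$. ∎

*Proof of Theorem 6.* We thicken a layered graph whose layers are hidden by random vertex names. Hiding a graph in this way follows Childs et al. (2003).

**Step 1: the space.** Put $N=k^5$, $M=k^9$ and $R=100$. Write $\mathbb R^n=\mathbb R^5\times\mathbb R^m$ with $m=\lceil C\log k\rceil$. Fix $M$ vectors of length $R$ in $\{0\}\times\mathbb R^m$ whose pairwise inner products are at most $R^2/100$ in absolute value. Rescaled random sign vectors have this property with positive probability. We call these vectors *labels*.

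The graph has layers $V_0,\dots,V_k$ of $N$ vertices each. Consecutive layers are joined by two uniformly random perfect matchings, all independent. The *terminal* vertices, those of $V_0\cup V_k$, have fixed labels. The other vertices receive distinct uniformly random labels from those that remain. Place each vertex at its label, and draw each edge as a segment.

Assign to each $u\in V_0$ its own point $p_u$ of $\{3,6,\dots,3k\}^5\times\{0\}$. The *feeder* of $u$ is the path $p_u\to p_u+u\to u$. Define the following sets.

- $A$ is the open unit neighborhood of $[0,3k]^5\times\{0\}$.
- $G$ is the open unit neighborhood of $V_k$.
- $\Sigma$ is the union of $A$ with the open unit neighborhoods, or *tubes*, of all feeders and edges.

Take $\epsilon=1/n$ and $D=Ck$.

On an edge $[u,v]$, the inner product with $u+v$ is at least $0.99R^2$. It is at most $0.02R^2$ on the cube that defines $A$, and on every edge or feeder that involves neither $u$ nor $v$. Also $|u+v|\le1.5R$. So the tube of an edge misses $A$, and it meets only the tubes with which it shares a vertex. Tubes of distinct feeders are disjoint as well. Their first segments are at distance at least $3$ in $\mathbb R^5$, and the second segment of one is far from all of the other in $\mathbb R^m$.

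**Step 2: surface area and cut.** The quantity $S$ is subadditive under unions, because the number of chords on a line is. The tube of a segment of length $l$ has surface area at most $n(l+2)\pi_{n-1}$. The convex set $A$ contains a unit ball, so
$$\mathrm{area}(\partial A)\le n\,\mathrm{vol}(A)\le n(3k+2)^5\pi_{n-5}\le Cn^3N\pi_{n-1}.$$
There are $N$ feeders of length $O(k)$ and $2kN$ edges of length $O(1)$. For large $k$ we get $S\le CknN\pi_{n-1}$.

Following each feeder, and then the first matching between each pair of layers, gives $N$ paths with disjoint unit neighborhoods. Let $Z$ be a cut of finite area. Slide a ball of radius $1-\epsilon$ along one of these paths. It sweeps out an open set $\mathcal T\subset\Sigma^\epsilon$, starting inside $A^\epsilon$ and ending inside $G^\epsilon$.

Let $U$ be the union of the components of $\mathcal T\setminus Z$ that meet the first ball. It fills the first ball up to a null set and misses the last ball. So it fills exactly half of some intermediate ball. By (13) in that ball,
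$$\mathrm{area}(Z\cap\mathcal T)\ge\pi_{n-1}(1-1/n)^{n-1}\ge\pi_{n-1}/e .$$
Therefore $W\ge N\pi_{n-1}/e$, and $S/W\le Ckn\le Ck\log k$.

**Step 3: reduction to graph queries.** A *label query* reports whether a label belongs to a vertex. If it does, the query also lists the labels of the neighbors in random order. We show that twelve label queries determine $\ell\cap\Sigma$ for any given line $\ell$.

Project $\ell$ to $\mathbb R^m$ and intersect it with the closed ball of radius $R+1$. The result is a segment, possibly degenerate or empty. Call a label $u$ *relevant* if $\langle z,u\rangle\ge0.4R^2$ at an endpoint $z$ of this segment. If $j$ labels satisfy this inequality for the same $z$, then summing them gives $0.4j\le1.01\sqrt{j+j^2/100}$, so $j\le6$. Hence at most twelve labels are relevant.

If $\ell$ meets the tube of an edge $[u,v]$, then $\langle z,u+v\rangle\ge0.99R^2-1.5R\ge0.8R^2$ at some point $z$ of the segment. By linearity, $u$ or $v$ is relevant. Querying the relevant labels thus reveals every edge whose tube meets $\ell$.

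The segments of the output are charged as queries. So, by Step 1, a successful planner reveals a path of edges from $V_0$ to $V_k$. It remains to show that $q\le k^2/(100\log k)$ label queries do this with probability $o(1)$.

**Step 4: the graph problem.** Generate the graph as it is queried. Call a vertex *seen* once it has been queried or listed. There are at most $5q$ seen vertices. Consider two events:

- a queried label that is neither terminal nor seen turns out to be a vertex;
- a newly revealed edge leads to a seen vertex.

Their total probability is $O(qkN/M+q^2/N)=o(1)$. So, at a cost of $o(1)$, we can couple the process with an ideal one in which neither event occurs.

In the ideal process the revealed edges form a forest with terminal roots. Let a nonterminal node be reached from its parent by a change of layer $\xi\in\{\pm1\}$. It has three children in uniformly random order, two with change $\xi$ and one with change $-\xi$. Each new node gets a fresh random label. That label shows only whether its layer is $0$, $k$, or in between.

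Call a node *deep* if it or one of its ancestors is in layer $k/2$. A path from $V_0$ to $V_k$ in the forest requires a deep terminal node. Modify the process so that deep nodes are always treated as nonterminal, with their layers allowed to range over $\mathbb Z$. This changes nothing until a deep node first reaches layer $0$ or $k$.

In the modified process, the answers do not depend on the changes of layer out of deep nodes. We may therefore draw those changes after the planner has stopped. Along any fixed branch from its first deep node, they form a Markov chain $\xi_i$ of length at most $q$ with $\mathbb E[\xi_{i+1}\mid\xi_i]=\xi_i/3$. The current layer plus $\xi_i/2$ is then a martingale with increments bounded by $2$. By Azuma's inequality and a union bound over the nodes, some deep node reaches layer $0$ or $k$ with probability at most
$$10q\exp\Big(-\frac{(k/2-1)^2}{8q}\Big)=o(1).\qquad∎$$
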